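# Orbit Topology of SISO Output Feedback: A Tree of Components That Can Be Exponentially Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian policy optimization for linear-quadratic Gaussian (LQG) control runs on the manifold of minimal, strictly proper, stabilizing controllers modulo coordinate transformation. We ask how many connected components this manifold has for a minimal continuous-time plant of order $n$. At full order it is connected unless the plant is single-input single-output (SISO). For SISO plants, the worst-case number of components at full order lies between $2^{\lfloor n/4\rfloor}$ and $3^{6n}$. For every SISO plant and every controller order $q\ge n$, pole-zero cancellations join the components into a tree, and one more controller state adds exactly one component. Finally, for $n\ge4$ and an open set of stable SISO plants, each of $2^{\lfloor n/4\rfloor}$ full-order components with the same Cauchy index contains the LQG optimum for some positive definite weights.

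## I. Introduction

Direct policy optimization (PO) improves a controller by local moves, so its reach depends on the connectivity of the search space. For LQG, the known results are encouraging. The full-order stabilizing controllers form at most two components, which a coordinate transformation exchanges, and minimal stationary points are globally optimal [2]. All local minima are global as well [3].

Kraisler and Mesbahi [1] restrict the search to minimal controllers. This gives them a smooth orbit space, a coordinate-invariant Krishnaprasad-Martin (KM) metric, and, under a nondegeneracy assumption, local linear convergence of Riemannian gradient descent. In this paper, we ask what the restriction does to connectivity: *into how many pieces does the orbit space fall, and how are they arranged?*

Geometric system theory suggests a small answer. Brockett [4] showed that strictly proper scalar transfer functions of degree $n$ form $n+1$ components, labeled by the Cauchy index. The count is the same for stable transfer functions [5], and the multivariable spaces are connected [6]. The static gains that stabilize a SISO plant form at most $\lceil n/2\rceil$ intervals [7]. Exponential counts are known for decentralized static gains [8], where sparsity constraints are imposed.

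We show that the answer can nevertheless be exponential, with one input, one output, a stable plant and no sparsity constraint. The Cauchy index misses a family of invariants that record in which frequency bands the Nyquist curve winds around the critical point. As the LQG weights vary, the optimum can visit exponentially many of the resulting components. We also prove an exponential upper bound, and show that for every SISO plant the components form a tree of depth at most $n$ at full order. To our knowledge, neither the exponential growth nor the tree has been observed before.

## II. Preliminaries and Notation

Consider a minimal plant $(A,B,C)$ with $n\geq 1$ states, $m$ inputs and $p$ outputs, and controllers
$$\dot\xi=A_K\xi+B_Ky,\qquad u=C_K\xi$$
of order $q$. As in [1], $\widetilde{\mathcal C}_q$ is the set of stabilizing controllers, $\widetilde{\mathcal C}^{\min}_q$ is the subset of minimal ones, and $\mathcal C_q^{\min}=\widetilde{\mathcal C}^{\min}_q/\mathrm{GL}_q$. We call the components of $\mathcal C_q^{\min}$ the *chambers of order $q$* and denote their number by $N_q$. The LQG cost $J$ has weights $Q,R$ and noise covariances $W,V$; we refer to all four as weights.

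We use the following standard facts.

- **(F1)** Removing a closed semialgebraic set of codimension at least two from a connected open subset of $\mathbb R^k$ leaves it connected. If the codimension is at least three, simple connectivity is also preserved.
- **(F2)** A subset of $\mathbb R^k$ defined by polynomial equations of degree at most two has total Betti number at most $2\cdot3^{k-1}$ [9].
- **(F3)** The Cauchy index $\operatorname{Ind}$ is locally constant on real strictly proper rational functions of fixed degree [4].

Recall that $\operatorname{Ind}$ counts the jumps from $-\infty$ to $+\infty$ along the real line, minus the reverse jumps. For simple poles, it is the sum of the signs of the residues at the real poles.

### A. Polynomial coordinates

Let $m=p=1$. Write the plant as $P=b/a$, with $a$ monic of degree $n$ and coprime to $b$. Let $\mathcal A_q\cong\mathbb R^{2q}$ be the space of real polynomial pairs $(c,d)$ with $d$ monic of degree $q$ and $\deg c<q$. In particular, $\mathcal A_0=\{(0,1)\}$. The controller $K=c/d$ has closed-loop polynomial
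$$\varphi=ad-bc .$$
Let $\mathcal S_q\subset\mathcal A_q$ be the open set where $\varphi$ is Hurwitz. The controllable canonical form identifies $\mathcal C_q^{\min}$ with the open dense set of coprime pairs in $\mathcal S_q$. This set is semialgebraic, so $N_q$ is finite. Counting parameters shows that the closed set $\{\deg\gcd(c,d)\ge j\}$ has codimension at least $j$.

Fix polynomials $x,y$ with $xb+ya=1$ and $\deg x<n$.

**Lemma II.1.** For $q\ge n$, the map $(c,d)\mapsto\varphi$ is an affine surjection from $\mathcal A_q$ onto the monic polynomials of degree $n+q$, and $\mathcal S_q$ is contractible. For $q=n$, the map is a bijection.

*Proof.* Given $\varphi$, let $c$ be the remainder of $-x\varphi$ modulo $a$, and let $d=(\varphi+bc)/a$. This proves surjectivity, and the fibers have dimension $q-n$. Hence $\mathcal S_q$ is the product of $\mathbb R^{q-n}$ with the set of monic Hurwitz polynomials of degree $n+q$. The latter contracts by moving all roots linearly to $-1$. ∎

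We next attach to a controller its polynomial Youla-Kučera parameter [10],
$$f:=\frac{\psi}{\varphi}=\frac xa+\frac{c}{a\varphi},\qquad \psi:=xd+yc .$$
This turns stabilization into a stable partial realization problem, a viewpoint that goes back to [11].

**Lemma II.2.** The map $(c,d)\mapsto(\psi,\varphi)$ is an affine bijection from $\mathcal A_q$ onto the pairs with $\varphi$ monic of degree $n+q$ and
$$f-x/a=O(s^{-2n-1}),\qquad s\to\infty. \tag{1}$$
It preserves greatest common divisors. For coprime pairs, $\operatorname{Ind}f=\operatorname{Ind}K+\operatorname{Ind}P$.

*Proof.* The substitution is unimodular, with inverse $c=a\psi-x\varphi$ and $d=b\psi+y\varphi$. Condition (1) says that $\deg c<q$. In that case $ad=\varphi+bc$ forces $d$ to be monic of degree $q$.

By (F3), both sides of the index identity are locally constant in the coprime pairs $(b,a)$ and $(c,d)$. We may therefore assume that $ad$ has simple roots, replace $c$ by $\epsilon c$, and let $\epsilon\downarrow0$. The real roots of $\varphi$ then correspond to those of $ad$. Near a real root $t$ of $a$, the residue of $f$ tends to $1/(b(t)a'(t))$. Near a real root $t$ of $d$, it is asymptotic to $\epsilon c(t)/(a(t)^2d'(t))$. These have the signs of the residues of $P$ and $K$, respectively. ∎

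We call $\ell:=\operatorname{Ind}K+\operatorname{Ind}P$ the *level*. It is constant on each chamber and has the parity of $n+q$. Its absolute value is at most the number of real closed-loop poles.

## III. Orbit Space for Multivariable Plants

We first show that only SISO plants can have more than one full-order chamber.

**Theorem III.1.** If $(m,p)\ne(1,1)$, then $\mathcal C_n^{\min}$ is connected.

*Proof.* Suppose first that $m,p\ge2$. The uncontrollable pairs $(A_K,B_K)$ have codimension at least two. Indeed, if $A_K$ has distinct eigenvalues, the Popov-Belevitch-Hautus test imposes at least $p$ independent conditions on $B_K$. If $A_K$ is cyclic with a repeated eigenvalue, there is one condition on $A_K$ and at least one on $B_K$. Noncyclic matrices have codimension three.

The same holds for unobservable pairs. By (F1), removing the non-minimal controllers disconnects no component of $\widetilde{\mathcal C}_n$. There are at most two such components, and a coordinate transformation exchanges them [2, Thms. 3.1, 3.2]. The quotient is thus connected.

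Now let $m=1<p$. Write $P=b/a$ and $K=c/d$, where $b$ is a column and $c$ is a row of $p$ polynomials, so that $\varphi=ad-cb$. By minimality of the plant, some real linear combination of the entries of $b$ is coprime to $a$. As in Lemma II.1, the stabilizing pairs then form a connected open set. Pairs with a common factor of degree $j\geq1$ have codimension $pj\ge2$, so (F1) applies. The case $p=1<m$ follows by transposition. ∎

From here on, the plant is SISO.

## IV. The Tree of Chambers

### A. Cancellation walls

Consider a point $g\cdot(c_0,d_0)\in\mathcal S_q$, where $(c_0,d_0)$ is coprime and the monic polynomial $g$ has simple roots $t_1,\dots,t_j$. Choose $\alpha\in\mathbb R$ so that $d_0+\alpha c_0$ vanishes at none of these roots. Every nearby pair has a unique representation
$$d+\alpha c=(\hat d+\alpha \hat c)\prod_{l=1}^j(s-\tau_l),\qquad
\frac{c}{d+\alpha c}=\frac{\hat c}{\hat d+\alpha \hat c}+\sum_{l=1}^j\frac{\rho_l}{s-\tau_l}, \tag{2}$$
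with $(\hat c,\hat d)$ near $(c_0,d_0)$, $\tau_l$ near $t_l$, and $\rho_l$ near $0$. Subject to conjugate symmetry, these are local coordinates. The pair $(c,d)$ is coprime exactly when no $\rho_l$ vanishes. Varying $\alpha$ preserves coprimality, and hence the Cauchy index. For coprime pairs we therefore have
$$\ell(c,d)=\ell(c_0,d_0)+\sum_{\tau_l\ \mathrm{real}}\operatorname{sign}\rho_l. \tag{3}$$

For a chamber $U$ of order $q-1$, define its *wall* as the connected set
$$\{(s-t)(c_0,d_0):\ t<0,\ (c_0,d_0)\in U\}\subset\mathcal S_q .$$
The walls partition the pairs in $\mathcal S_q$ whose gcd has degree one. By (2) and (3), near each point of this wall the coprime pairs form two connected sides, of levels $\ell(U)\pm1$. The chamber containing each side is locally constant along the wall, and hence constant. We call these two chambers $U^+$ and $U^-$.

Let $\Gamma_q$ be the graph whose vertices are the chambers of order $q$, with one edge from $U^-$ to $U^+$ for each chamber $U$ of order $q-1$.

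**Theorem IV.1.** For every SISO plant and every $q\ge n$:

1. $\Gamma_q$ is a tree. In particular, $N_q=N_{q-1}+1$.
2. Every chamber with $|\ell|\ge2$ has a neighbor whose level has absolute value $|\ell|-2$.
3. Every level $\ell\equiv n+q \pmod 2$ with $|\ell|\le q-n$ contains exactly one chamber.

Thus $\Gamma_n$ is rooted at the unique chamber with $\operatorname{Ind}K=-\operatorname{Ind}P$, and a chamber of level $\ell$ has depth $|\ell|/2\le n$. Any two points of $\mathcal C_n^{\min}$ are joined by a path of stabilizing controllers that is non-minimal at no more than $2n$ points.

### B. Absence of cycles

We prove part 1. By Lemma II.1 and (F1), the union of all chambers and walls is connected. The components of $\Gamma_q$ partition this union into open sets, so $\Gamma_q$ is connected.

Fix an edge $U$. We will construct a function on the vertices that changes across $U$ and across no other edge. This shows that $U$ lies on no cycle.

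Let $X$ be $\mathcal S_q$ with the pairs removed whose gcd has degree at least three or has a multiple root. The removed set is closed and has codimension at least three, so $X$ is simply connected. For open $O\subset X$, call a locally constant function on $O\cap\mathcal C_q^{\min}$ a *potential* if its jump from the lower to the upper side is $1$ at points of the wall of $U$, and $0$ at all other wall points.

On a connected $O$, two potentials differ by a constant. Indeed, their difference extends across the walls to a locally constant function, and (F1) applies.

Potentials also exist near every point of $X$. This is clear at coprime pairs and at wall points. Where the gcd is a quadratic with nonreal roots, there are no walls nearby, and a constant will do.

In the remaining case, the gcd has two distinct real roots. The signs of $(\rho_1,\rho_2)$ in (2) cut a neighborhood into four quadrants. Let $Y$ be the chamber of order $q-2$ containing $(c_0,d_0)$. On either half-wall $\{\rho_1>0=\rho_2\}$ or $\{\rho_2>0=\rho_1\}$, cancelling the common factor leaves a pair on the upper side of the wall of $Y$. Both half-walls therefore belong to the *same* edge $Y^+$. Likewise, the other two belong to $Y^-$. A potential is given by
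$$h(-,-)=0,\qquad h(+,-)=h(-,+)=\mathbf 1_{U=Y^-},\qquad h(+,+)=\mathbf 1_{U=Y^-}+\mathbf 1_{U=Y^+}.$$

Since $X$ is simply connected, the local potentials continue to a global one. It is constant on each chamber and is the required function. Hence $\Gamma_q$ is a tree, with $N_q$ vertices and $N_{q-1}$ edges. ∎

### C. Descent to the central levels

The next lemma includes part 2. Its idea is that a cancelled pole can slide along a wall until it meets a pole with residue of the opposite sign, and the two can then leave the real axis together.

**Lemma IV.2.** For $q\ge n$, every chamber of level $\ell$ contains a controller whose closed-loop poles are simple, with exactly $|\ell|$ of them real. If $|\ell|\ge2$, the chamber has a neighbor whose level has absolute value $|\ell|-2$.

*Proof.* Let $O_j\subset\mathcal S_q$ be the set where $\varphi$ has simple roots, exactly $j$ of them real. By Lemma II.1, each nonempty $O_j$ is open and connected, and their union is dense.

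Let $\Sigma$ consist of the pairs with gcd of degree at least two, together with the non-coprime pairs for which $\varphi$ has a multiple root. This closed set has codimension at least two. To see this, note that by Lemma II.1 the discriminant of $\varphi$ is an irreducible polynomial on $\mathcal A_q$ of degree $2(n+q)-2\ge 2q$. The resultant of $c$ and $d$ has degree at most $2q-1$, so the two have no common factor.

Given a chamber $Z$, choose $K\in Z\cap O_j$ with $j$ as small as possible. If $j\le1$, then $j=|\ell|$ and we are done. Suppose $j\ge2$.

The pairs for which $\varphi$ has one double real root, $j-2$ simple real roots and simple nonreal roots form a set of codimension one. Choose such a pair outside $\Sigma$. It is coprime, so a small ball around it lies in one chamber. The ball meets both $O_j$ and $O_{j-2}$, so this chamber is not $Z$.

By (F1), a path in $O_j\setminus\Sigma$ joins $K$ to the ball. It first leaves $Z$ at a point $(s-t)(c_0,d_0)$ on the wall of some $U$. Thus $Z=U^\epsilon$ for a sign $\epsilon$. Up to this point, the residues of $f$ at its real poles keep their signs. All but the one at $t$ converge to the nonzero residues of the parameter $f_0$ of $(c_0,d_0)$. Since $\ell=\ell(U)+\epsilon$, the remaining residue has sign $\epsilon$.

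Suppose that $f_0$ has a real pole $t'$ with residue of sign $-\epsilon$. The pair $(s-t')(c_0,d_0)$ lies on the same wall, and its closed-loop polynomial has a double root at $t'$. By Lemma II.1 and density, there are coprime pairs arbitrarily close to it at which this root has split into a nonreal pair. They lie in $O_{j-2}$. Their level is $\ell(U)+\epsilon$, because only the contribution $-\epsilon$ of $t'$ has disappeared. Hence they lie in $U^\epsilon=Z$, contradicting the choice of $j$.

All $j$ residues therefore have sign $\epsilon$. So $\ell=\epsilon j$, and $U^{-\epsilon}$ is the required neighbor. ∎

For part 3, write $\ell=\epsilon j$ with $0\le j\le q-n$. Let $E\subset\mathcal S_q$ be the open set where $\varphi$ has exactly $j$ real roots, all simple, and the residues of $f$ at them have sign $\epsilon$. On $E$,
$$\varphi=\chi\prod_{l=1}^j(s-t_l),\qquad f=\frac{\eta}{\chi}+\sum_{l=1}^j\frac{w_l}{s-t_l}.$$
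Here $t_1<\dots<t_j<0$, $\epsilon w_l>0$, $\deg\eta<\deg\chi$, and $\chi$ is monic and Hurwitz without real roots.

The data $(\chi,t,w)$ range over a connected set. Since $\deg\chi=n+q-j\ge2n$, for any such data condition (1) determines the top $2n$ coefficients of $\eta$ continuously and leaves the rest free. So $E$ is nonempty and connected. Its non-coprime points have nonreal common roots, and removing them keeps it connected by (F1). Every chamber of level $\ell$ meets $E$ by Lemma IV.2. This completes the proof of Theorem IV.1. ∎

## V. Counting the Chambers

We now show that the outer levels of the tree can be exponentially wide.

**Theorem V.1.**

1. For every SISO plant of order $n$, the total Betti number of $\mathcal C_n^{\min}$, and hence $N_n$, is less than $3^{6n}$.
2. Let $n\ge4$ and $r=\lfloor n/4\rfloor$. There is a nonempty open set of stable SISO plants of order $n$ for which $\mathcal C_q^{\min}$ has at least $2^r$ chambers of Cauchy index $q$, for every $q\ge r$.

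For a stable plant, $\widetilde{\mathcal C}_n$ itself is connected [2, Cor. 3.1]. The full-order disconnection in part 2 is thus due entirely to minimality.

### A. Upper bound

Consider the equations
$$uc+vd=1,\qquad \varphi(s)w(-s)+\varphi(-s)w(s)=1, \tag{4}$$
where $(c,d)\in\mathcal A_n$ and $u,v,w$ are real polynomials with $\deg u<n$, $\deg v<n-1$ and $\deg w<2n$. Comparing coefficients gives equations of degree at most two in $6n-1$ unknowns.

The first equation is solvable exactly when $c$ and $d$ are coprime, and its solution is then unique. The second forces $\varphi(s)$ and $\varphi(-s)$ to be coprime. Conversely, suppose they are coprime. Any $w$ that annihilates the left side is divisible by $\varphi$, and hence zero. The left side is then an isomorphism onto the even polynomials of degree at most $4n-2$, so again there is a unique solution.

The solution set of (4) is therefore homeomorphic to the open subset of $\mathcal A_n$ where both coprimality conditions hold. On this subset, $\varphi$ has no root on the imaginary axis, so $\mathcal C_n^{\min}$ is a union of its components. By (F2), its total Betti number is at most $2\cdot3^{6n-2}$. This proves part 1. ∎

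### B. A Nyquist invariant for each frequency band

Each real pole contributes at most one to the Cauchy index. The controllers of order $q$ and index $q$ are thus exactly
$$K(s)=\sum_{l=1}^q\frac{\rho_l}{s-\tau_l},\qquad \rho_l>0,\quad \tau_l\ \text{real and distinct}.$$
They satisfy $\operatorname{Im}K(i\omega)<0$ for all $\omega>0$.

Suppose $P$ has no pole on the imaginary axis. Call $[\omega_1,\omega_2]\subset(0,\infty]$ a *band* if $\operatorname{Im}P(i\omega)<0$ at each finite endpoint.

**Lemma V.2.** Let $K\in\mathcal C_q^{\min}$ have index $q\ge1$. Over any band, the Nyquist arc $P(i\omega)K(i\omega)$ avoids $1$ and has both endpoints outside $[1,\infty)$. Its signed number of crossings of $[1,\infty)$ is constant on the chamber of $K$.

*Proof.* The arc avoids $1$ because $1-PK=\varphi/(ad)$. At a finite endpoint, $PK$ is a product of two numbers in the open lower half-plane, so it is not a positive real. At infinity it is $0$.

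The crossing number is the winding number about $1$ of the loop obtained by closing the arc inside the simply connected set $\mathbb C\setminus[1,\infty)$. It is unchanged by uniformly small perturbations of the arc, and so is locally constant in $K$. ∎

The Nyquist criterion fixes only the total winding. The lemma says that within such a chamber, winding cannot move from one band to another.

*Example.* Let $P=-(s^2+s+5)/(s^3+s^2+s-1)$, so that $\operatorname{Ind}P=-1$. The stabilizing static gains are $k\in(1/5,1)\cup(2,\infty)$. The sign of $\operatorname{Im}P(i\omega)$ for $\omega>0$ is that of $(\omega^2-2)(\omega^2-3)$, and $P(i\sqrt3)=1/2$. Over the band $[\sqrt{5/2},\infty]$, the gains $1/2$ and $3$ have crossing numbers $0$ and $\pm1$.

Replace each gain by $k/(1+\delta s)$ with small $\delta>0$, and add stable real poles with small positive residues. For each $q\ge3$, this gives two chambers of level $q-1=q-n+2$. Hence the range in Theorem IV.1(3) cannot be enlarged in general.

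### C. Lower bound

We stack copies of a conditionally stable plant at widely separated frequencies. The building block is
$$G(s)=-\frac{s(s^2+s+16)}{s^4+s^3+3s^2+s+1}.$$
Its numerator and denominator are coprime. Its zero at the origin will decouple the copies.

**Lemma V.3.** The plant $G$ is stable, and $[1/2,2]$ is a band for it. There are first-order controllers $K^{(0)},K^{(1)}$, each with a negative pole and a positive residue, whose crossing numbers on this band are $0$ and $\pm1$. Both functions $1-GK^{(e)}$ have five zeros in the open left half-plane.

*Proof.* A static gain $k\ge0$ gives the closed-loop polynomial
$$s^4+(1+k)s^3+(3+k)s^2+(1+16k)s+1 .$$
By the Routh-Hurwitz test, it is Hurwitz exactly when $3+k>\zeta+1/\zeta$, where $\zeta=(1+16k)/(1+k)$. This holds for $k=0$, for small $k>0$, and for $k=15$.

For $\omega>0$ and $z=\omega^2$, the sign of $\operatorname{Im}G(i\omega)$ is that of
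$$z^3-18z^2+48z-16 .$$
This cubic is negative at $z=1/4$, positive at $z=1$ and negative at $z=4$. So $[1/2,2]$ is a band, and the cubic has one simple root in each of $(1/4,1)$, $(1,4)$ and $(4,\infty)$.

At a root, $G(i\omega)=(16-z)/(z-1)$. This is negative at the first root and exceeds $4$ at the second. The arc $kG$ therefore has crossing number $0$ for a small $k=k_0>0$, and $\pm1$ for $k=k_1=15$.

Set $K^{(e)}=k_e/(1+\delta s)$ with small $\delta>0$. The crossing numbers persist. Four closed-loop poles are close to those of the static loop. The fifth tends to $-\infty$ as $\delta\to0$, since the five sum to $-1-1/\delta$. There is no cancellation in $GK^{(e)}$, so all five are zeros of $1-GK^{(e)}$. ∎

For large $\lambda$ and $e\in\{0,1\}^r$, define
$$P_\lambda(s)=\sum_{j=1}^r\lambda^{j}\,G(s/\lambda^{2j}),\qquad K_e(s)=\sum_{j=1}^r\lambda^{-j}K^{(e_j)}(s/\lambda^{2j}). \tag{5}$$
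The summands have disjoint poles. Thus $P_\lambda$ is stable of order $4r$, and $K_e$ has order and index $r$.

Near $0$, we have $G=O(s)$ and $K^{(e_j)}=O(1)$. At infinity, both are $O(1/s)$. Hence, for each $j$, uniformly for $\sigma$ in compact subsets of $\mathbb C\setminus\{0\}$,
$$\lambda^{-j}P_\lambda(\lambda^{2j}\sigma)-G(\sigma)=O(1/\lambda),\qquad \lambda^{j}K_e(\lambda^{2j}\sigma)-K^{(e_j)}(\sigma)=O(1/\lambda). \tag{6}$$
By Rouché's theorem, $1-P_\lambda K_e$ has five zeros in the open left half-plane at each scale $\lambda^{2j}$. The closed-loop polynomial has degree $5r$, so these are all its roots, and $K_e$ is stabilizing.

Also by (6), each $[\lambda^{2j}/2,\,2\lambda^{2j}]$ is a band for $P_\lambda$. The crossing number of $K_e$ on it vanishes exactly when $e_j=0$. Fix $\lambda$ large enough for all these statements to hold for every $e$.

Adding a term $\rho/(s+\tau)$ with $\tau>0$ and small $\rho>0$ to the plant or to a controller preserves the bands and the crossing numbers. It also preserves stability, since the new closed-loop polynomial tends to $(s+\tau)\varphi$ as $\rho\to0$.

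Use such terms, with new distinct poles, to raise the order of the plant to $n$. All the properties above persist in a neighborhood of the resulting plant, and this neighborhood is our open set. For any plant in it, raise the order of each $K_e$ to $q$ in the same way. We obtain $2^r$ controllers of index $q$ with distinct vectors of crossing numbers. Lemma V.2 places them in distinct chambers, which proves Theorem V.1. ∎

## VI. Implications for LQG Direct PO

The chambers just constructed would matter less for PO if optimal controllers avoided them. We show that each of them contains one, using Kalman's approach to inverse optimality [12].

**Theorem VI.1.** Fix a plant from the construction for Theorem V.1(2), and let $q=n$ and $R=V=1$. For each of the $2^r$ constructed chambers, there are $Q,W\succ0$ for which the LQG optimal controller is minimal and lies in that chamber.

*Proof.* Fix $e$. The closed-loop polynomial of $K_e$ has degree $n+r$. Let $\mathcal N$ be a compact neighborhood of it among monic Hurwitz polynomials.

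We claim that the following holds for large $\tau$. Let $F=F_1\prod_{l=1}^j(s+\tau_l)$ have degree $n$, where $j\ge1$, all $\tau_l\ge\tau$, and $F_1$ is a monic real factor of a member of $\mathcal N$. Then
$$|F(i\omega)|^2-|a(i\omega)|^2\ge(1+\omega^2)^{n-1}\qquad\text{for all }\omega\in\mathbb R. \tag{7}$$

To see this, put $\Pi=|F_1(i\omega)|^2(1+\omega^2)^{j-1}$, which is monic of degree $n-1$ in $\omega^2$. The roots of $F_1$ lie in a fixed compact subset of the open left half-plane. So there are constants $\kappa_1,\kappa_2>0$, depending only on $\mathcal N$ and $a$, such that
$$\Pi\ge\kappa_1(1+\omega^2)^{n-1},\qquad \big|\omega^2\Pi-|a(i\omega)|^2\big|\le\kappa_2(1+\omega^2)^{n-1}.$$
For $\tau\ge1$, we have $|F(i\omega)|^2\ge(\omega^2+\tau^2)\Pi$. The claim follows once $\tau^2\kappa_1\ge\kappa_2+1$.

In the last step of Section V, the $n-r\ge3$ poles added to $K_e$ were arbitrary. Choose them distinct and far to the left. For small enough residues, the resulting controller $K$ has closed-loop polynomial
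$$\varphi=\hat\varphi\prod_{l=1}^{n-r}(s+\tau_l),\qquad \hat\varphi\in\mathcal N,\quad \tau_l\ge\tau .$$
We take the chamber of this $K$ as the constructed chamber labeled by $e$.

The polynomial $\hat\varphi$ has a monic real factor of degree $n-1$ or $n-2$. Complete it to a polynomial $F$ of degree $n$ with one or two of the factors $s+\tau_l$. At least one such factor remains in $H:=\varphi/F$. Hence both $F$ and $H$ satisfy (7).

In controllable canonical coordinates, $(sI-A)^{-1}B=v(s)/a(s)$ with $v(s)=(1,s,\dots,s^{n-1})^{\mathsf T}$. Since $\|v(i\omega)\|^2\le(1+\omega^2)^{n-1}$, inequality (7) and spectral factorization give $\theta\in\mathbb R^n$ with
$$|F(i\omega)|^2=|a(i\omega)|^2+v(i\omega)^*Q\,v(i\omega),\qquad Q:=I+\theta\theta^{\mathsf T}.$$
By the return difference identity [12], the right side is the squared modulus of the closed-loop polynomial of the optimal regulator with weights $(Q,1)$. That polynomial and $F$ are both monic and Hurwitz, so they coincide. In other plant coordinates, $Q$ changes by congruence.

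By duality, some $W\succ0$ gives a Kalman filter with characteristic polynomial $H$. By separation, the LQG controller has closed-loop polynomial $FH=\varphi$. By Lemma II.1, its pair $(c,d)$ is that of $K$. ∎

### A. Limitation of continuous descent on the orbit space

**Corollary VI.2.** Fix a plant as in Theorem VI.1. Draw $K_0$ from any probability distribution on $\mathcal C_n^{\min}$ that does not depend on the weights. There are positive definite weights and $\gamma>0$ such that, with probability at least $1-2^{-\lfloor n/4\rfloor}$, every continuous path in $\mathcal C_n^{\min}$ starting at $K_0$ satisfies $J\ge J^*+\gamma$ throughout.

*Proof.* One of the $2^r$ chambers has probability at most $2^{-r}$. Choose weights that put the optimum $K^*=c^*/d^*$ in it. It remains to show that $J-J^*$ is bounded away from zero outside this chamber.

In the Youla parameterization centered at $K^*$, a controller with parameter $\Theta$ has cost $J^*+\|\Theta\|_{H_2}^2$ [13, Ch. 14]. If $J(K_t)\to J^*$ for a sequence $K_t=c_t/d_t$ in $\mathcal C_n^{\min}$, then $K_t(s)\to K^*(s)$ at all but finitely many points of the open right half-plane.

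Normalize the coefficient vector of $(c_t,d_t)$ to unit length. Every limit point $(\bar c,\bar d)$ satisfies $\bar cd^*=\bar dc^*$. Since $c^*$ and $d^*$ are coprime and $\deg d^*=n$, it is a nonzero multiple of $(c^*,d^*)$. Hence $(c_t,d_t)\to(c^*,d^*)$, and the sequence eventually lies in the chamber of $K^*$. ∎

The corollary applies to the gradient flow of the KM metric, and of every other Riemannian metric on $\mathcal C_n^{\min}$. Knowing the Cauchy index of the optimum does not help, since it equals $n$ for all these weights. Discrete steps, such as those of [1], can jump over walls, so the corollary does not rule out their convergence. It shows that such jumps are necessary.

## VII. Conclusion and Future Directions

The full-order orbit space of minimal stabilizing controllers is connected for multivariable plants and has $2^{\Theta(n)}$ components in the worst SISO case. For every SISO plant, the components at any order $q\ge n$ form a tree, and raising the order does not reduce their number. At full order, at most $2n$ cancellations suffice to pass between any two of them.

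The exact exponential growth rate remains open. It would also be useful to design a Riemannian method that crosses cancellation walls deliberately and uses only $O(n)$ crossings.

## References

[1] S. Kraisler and M. Mesbahi, "Output-feedback synthesis orbit geometry: Quotient manifolds and LQG direct policy optimization," arXiv:2403.17157, 2024.

[2] Y. Zheng, Y. Tang, and N. Li, "Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control," arXiv:2102.04393, 2021.

[3] Y. Zheng and Y. Tang, "No spurious local minima in full-order linear quadratic Gaussian control," arXiv:2609.32875, 2026.

[4] R. W. Brockett, "Some geometric questions in the theory of linear systems," *IEEE Trans. Automat. Control*, vol. 21, 1976.

[5] R. Ober, "Topology of the set of asymptotically stable minimal systems," *Int. J. Control*, vol. 46, 1987.

[6] K. Glover, "Some geometrical properties of linear systems with implications in identification," *Proc. IFAC World Congress*, 1975.

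[7] J. Bu, A. Mesbahi, and M. Mesbahi, "On topological properties of the set of stabilizing feedback gains," arXiv:1904.08451, 2019.

[8] H. Feng and J. Lavaei, "On the exponential number of connected components for the feasible set of optimal decentralized control problems," *Proc. American Control Conf.*, 2019.

[9] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, 1964.

[10] V. Kučera, *Discrete Linear Control: The Polynomial Equation Approach*. Wiley, 1979.

[11] A. C. Antoulas, "A new approach to synthesis problems in linear system theory," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[12] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, vol. 86, 1964.

[13] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.
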